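# Near-Maximum-Likelihood Decoding of Random Time-Varying Convolutional Codes with Bounded Average Complexity on an Interval of Rates Above the Cutoff Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sequential decoding has unbounded average complexity above the cutoff rate $R_0$. This paper shows that, for random linear time-varying convolutional codes, the limit can be exceeded by changing only the decoder. Consider a binary-input output-symmetric memoryless channel of capacity $0<C<1$, and a code of rate $R\in(R_0,C)$ with $2^\nu$ states and $L$ trellis levels. Let $\rho<1$ be the Pareto exponent of sequential decoding and $E_r$ the random coding exponent. Suppose that

$$\rho+\frac{E_r(R)}{1-R}>1,$$

which holds on a nonempty interval of rates above $R_0$. We give a decoder that uses $O(L+\nu^3)$ trellis operations on average. Its block error probability exceeds that of maximum-likelihood (ML) decoding by at most $L2^{-(\rho+\epsilon)\nu}$ for some $\epsilon>0$, whereas the ML error exponent is $\rho$. Both bounds are ensemble averages, valid for large $\nu$. At every rate in $(R_0,C)$, an error bound of the same form is attained with $2^{\theta\nu}$ operations per level in the worst case, for some $\theta<1$.

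For rate $1-1/n$ and large $n$, the average-complexity result covers the binary symmetric channel with crossover probability $n^{-\zeta}$ for every fixed $\zeta\in(3/2,2)$. The cutoff rate corresponds to $\zeta=2$. For the parity-check ensemble, a reduction relates any further progress below $\zeta=3/2$ to beating the square-root running time for syndrome decoding of high-rate random codes.

**Index Terms**

Sequential decoding, cutoff rate, convolutional codes, maximum-likelihood, list decoding, random coding

## I. Introduction

The Viterbi algorithm [2] decodes a convolutional code optimally, at a cost per trellis level that is exponential in the constraint length. Sequential decoding [3] has an average cost that does not depend on the constraint length, but only at rates below the cutoff rate $R_0$. Jacobs and Berlekamp [4] and Arıkan [5] proved that this restriction applies to sequential decoding of every tree code. The reason is that rare bursts of noise make exponentially many incorrect nodes look better than the correct one.

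Shieh, Chen and Han [1] addressed the growth of complexity above $R_0$ for the maximum-likelihood (ML) sequential decoder of [6]. They discarded paths that lag too far behind the search frontier. Following Forney [7], they asked that the added error probability have a larger exponent than the ML error probability, and they demonstrated the savings in complexity by simulation. Their work leads to the question of whether such negligible degradation is compatible with *bounded* average complexity at any rate above $R_0$, as the constraint length grows. Ordinary list decoding [8] does not achieve this, because its probability of losing the correct path is governed by the same Pareto exponent as sequential decoding.

The classical ways around the cutoff rate change the code or the way it is placed on the channel. Pinsker [9] added an inner block code, Massey [10] split the channel, and polar codes grew out of these schemes [11]. For an unmodified random convolutional code, efficient decoding above $R_0$ is known on the erasure channel, where it amounts to solving linear equations; see [12]. Bidirectional search [13] improves the distribution of computation for terminated frames, but each direction is still a sequential search. Information-set decoding has been applied to convolutional codes for cryptanalysis [14]. Recent subexponential decoders [15] require sparse generator or parity-check matrices. To our knowledge, no decoder of bounded average complexity above $R_0$ was known for random convolutional codes on any binary symmetric or Gaussian channel.

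In this paper, such a decoder is given for two standard ensembles of time-varying codes, on every binary-input output-symmetric memoryless channel of capacity $0<C<1$. It works at all rates above $R_0$ that satisfy $\rho+E_r(R)/(1-R)>1$, for frames whose length is at least the cube of the number of state bits, and it meets the criterion of [1], [7] for negligible degradation (Theorem 2). A non-adaptive version meets this criterion with exponentially fewer operations than the Viterbi algorithm at every rate between $R_0$ and $C$ (Theorem 1).

The decoder escapes the bounds of [4], [5] by not listing the competing nodes at the levels where they are most numerous. It crosses those levels in one step, by matching a list of paths against a table of noise patterns sorted by syndrome. Sorting and matching is due to Horowitz and Sahni [16], and was used for block codes by Stern [17] and Dumer [18]. Raising a discard threshold in stages goes back to Wozencraft [3], and the rank metric below is analyzed with Arıkan's guessing inequality [19]. The new point is that defeating the matching step requires a *sustained* burst of noise, which is less probable by an explicit exponent.

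The rest of the paper is organized as follows. Section II gives the model. Section III presents the decoder, and Section IV analyzes it. Section V treats binary symmetric channels and gives the reduction from syndrome decoding. Section VI concludes the paper.

All logarithms are to base two.

## II. Preliminaries

### A. System Model

Fix integers $0<k<n$ and put $R=k/n$. We consider two ensembles of binary codes of memory order $m$. All matrix entries below are independent fair bits.

- *Generator ensemble* [2]. The label at level $t$ is $\boldsymbol v_t=\sum_{i=0}^m\boldsymbol u_{t-i}\mathbb G_{t,i}$, where $\mathbb G_{t,i}$ is $k\times n$. The state consists of the last $m$ inputs, and has $\nu=km$ bits.
- *Parity-check ensemble.* The labels satisfy $\sum_{i=0}^m\boldsymbol v_{t-i}\mathbb H_{t-i,i}=\boldsymbol 0$ for every $t$, where $\mathbb H_{t,i}$ is $n\times(n-k)$. The state at level $t$ consists of the contributions of $\boldsymbol v_1,\dots,\boldsymbol v_t$ to checks $t+1,\dots,t+m$, and has $\nu=(n-k)m$ bits.

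In both cases the trellis is linear and its sections are independent and identically distributed (i.i.d.). The code consists of the paths from the zero state at level $0$ to the zero state at level $L$. There are at least $2^{kL-\nu}$ of them. One of them, the *correct path*, is chosen uniformly and transmitted.

The channel $W$ is memoryless, binary-input and output-symmetric, with capacity $0<C<1$. Let $\phi_j$ be the log-likelihood ratio of the $j$th output, and let $y_j$ be the hard decision, chosen by a fair coin if $\phi_j=0$. A path with label $\boldsymbol v$ has *error pattern* $\boldsymbol e=\boldsymbol v\oplus\boldsymbol y$ and *metric* $\sum_j e_j|\phi_j|$. By the Wagner rule [6], a smaller metric means a larger likelihood.

The ML decoder outputs the code path of least metric, with ties broken lexicographically by branches. Its block error probability, averaged over the ensemble, is denoted by $P_{\rm ML}$.

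By the *noise* we mean the values $|\phi_j|$ together with the error pattern of the correct path. By symmetry, the noise is i.i.d. and independent of the code and the message. We write $\mathsf E_c$ for expectation over the code, given the noise.

To avoid end effects, the decoder extends the trellis beyond level $L$ as far as it needs. It draws new sections and simulates channel outputs for zero labels, so that the correct path continues along zero branches. A path is *legal* if its states and branches from level $L$ onward are all zero.

As is customary for sequential decoding, computing one branch counts as one operation. So does copying or comparing a state, an arithmetic or pointer operation, or drawing one section or one channel output. An operation on a state takes $O(\nu)$ bit operations. A declared failure counts as a decoding error.

### B. Random Coding Exponents

Gallager's function [20] is

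$$E_0(\lambda)=-\log\int\Big[\tfrac12W(z|0)^{1/(1+\lambda)}+\tfrac12W(z|1)^{1/(1+\lambda)}\Big]^{1+\lambda}dz,$$

with a sum in place of the integral for discrete outputs. It is concave, with $E_0(0)=0$, $E_0'(0)=C$ and $R_0=E_0(1)<C$.

Assume throughout that $R_0<R<C$. Let $\rho\in(0,1)$ solve $E_0(\rho)=\rho R$. Then $E_0(\lambda)-\lambda R$ is positive on $(0,\rho)$, and its maximum there is the random coding exponent $E_r(R)$. Define

$$\rho^+\triangleq\rho+\frac{E_r(R)}{1-R}.\tag{1}$$

As $R\downarrow R_0$, this tends to $1+E_r(R_0)/(1-R_0)>1$. Hence $\rho^+>1$ on a nonempty interval of rates above $R_0$.

Above the cutoff rate, the optimal error probability per level is $2^{-\rho\nu+o(\nu)}$ [2], [7]. An additional block error probability of $L2^{-(\rho+\epsilon)\nu}$ is therefore exponentially negligible in the sense of [1], [7].

We also need the guessing inequality [19]. On $q$ channel symbols, let $G$ be the number of error patterns whose metric is at most that of the correct pattern. Then

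$$\mathsf E\,G^\lambda\le2^{q(\lambda-E_0(\lambda))}\qquad(\lambda\ge0).\tag{2}$$

Indeed, $G\le\sum_{\boldsymbol v'}[W(\boldsymbol z|\boldsymbol v')/W(\boldsymbol z|\boldsymbol v)]^{1/(1+\lambda)}$, and the $\lambda$th moment of this sum equals the right side of (2).

## III. Decoding with Leaps

The decoder is based on the following observation. During a burst, the number of paths that compete with the correct one rises and then falls. Suppose that it exceeds $M$ only on a stretch containing about $\log M$ parity checks. Then about $M$ paths enter the stretch, and about $M$ noise patterns are plausible on it. Of the $M^2$ combinations, only about $M$ satisfy the checks, and sorting finds them in about $M$ operations.

### A. Heights and Leaps

Group the levels into *blocks* of $b$ levels, where $b$ is a constant chosen later. Block boundaries are called *depths*, and path lengths are measured in blocks. Put

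$$N=nb,\qquad Q=(n-k)b,\qquad c_b=2+\lceil\log(N+1)\rceil.$$

In each block, rank the $2^N$ error patterns by increasing metric, breaking ties lexicographically. The pattern of rank $i$ has *cost* $I=\lfloor\log i\rfloor+c_b$. Thus

$$1\le I\le I_{\max}\triangleq N+c_b,\qquad\sum_{\text{patterns}}2^{-I}\le\tfrac14.\tag{3}$$

The cost $I(w)$ of a path segment $w$ is the sum of the costs of its blocks. Its *height* is $S(w)=I(w)-Q\cdot\operatorname{length}(w)$. Its *rise* is the largest height of any of its subsegments, including the empty one. An *$h$-leap* is a nonempty segment of cost at most $h$, and so has at most $h$ blocks.

From now on, $X\lesssim Y$ means $X\le ch^cY$. Here and below, $c$ denotes constants that depend only on the channel, $n$, $k$ and the fixed parameters of the decoder, and not on $h$, $\nu$ or $L$.

**Lemma 1.** *Suppose that at most $2^h$ paths of length $\lesssim1$ end at depth $s$, and let $s<t\le s+h$. Consider their extensions by an $h$-leap ending at depth $t$. Each of the following tasks takes $\lesssim2^h$ operations:*

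1. *producing the $2^h$ lowest extensions, or all of them if there are fewer;*
2. *producing all extensions whose final height and greatest prefix height obey given upper bounds, or finding that there are more than $2^h$ of them.*

*Proof.* By (3), at most $2^h$ error patterns on $(s,t]$ have cost at most $h$. The same holds for every initial part of this interval, so the patterns can be tabulated block by block.

A pattern $\boldsymbol e$ can follow a state $\sigma$ if and only if $\boldsymbol e\mathbb P=f(\sigma)$, where the matrix $\mathbb P$ does not depend on $\sigma$. In the parity-check ensemble, these equations are the checks of the interval. In the generator ensemble, they say that the label minus the zero-input response of $\sigma$ lies in the code generated by the inputs of the interval. Computing $\mathbb P$, or one value $f(\sigma)$, takes $\lesssim1$ operations.

Sort the table into groups by $\boldsymbol e\mathbb P$, height and greatest prefix height. Binary search finds the $\lesssim1$ groups that match each path. A pair consisting of a path and a matching group determines both heights of the resulting extensions. Sort or filter these $\lesssim2^h$ pairs, and then produce extensions one at a time, stopping after $2^h+1$. Each extension takes $\lesssim1$ operations. In the generator ensemble, this includes enumerating the inputs that give a label, which are the solutions of a linear system. ∎

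### B. The List Decoder

Each procedure below starts from a given node, whose depth is renumbered $0$. The first one decides the next $\ell$ blocks.

**⟨LIST$(h,\ell)$⟩**

*Step 1. Put $D=\ell+h^2$, and let $\mathcal L_0$ contain the empty path.*

*Step 2. For $t=1,\dots,D+h$, consider the paths of length $t$ obtained by appending an $h$-leap to a member of an earlier list. Let $\mathcal L_t$ consist of the $2^h$ lowest distinct such paths, or all of them if there are fewer.*

*Step 3. Cut the members of $\mathcal L_D,\dots,\mathcal L_{D+h}$ to length $D$, and keep the legal ones. If there are none, declare failure.*

*Step 4. Run the Viterbi algorithm on the subtrellis formed by these paths, using the metric and tie rule of the ML decoder. Return the first $\ell$ blocks of the winner.*

For $\ell\le3h^3$, Lemma 1 shows that LIST always takes $\lesssim2^h$ operations.

### C. The Adaptive Decoder

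To obtain bounded average complexity, small lists are tried first, and their decisions are tested. The constants $\theta,\rho_1\in(0,1)$, $\kappa\in(1,2)$ and $h_*$ used below are chosen in Section IV-C.

The test applies to a path $w$ of length $\ell+h^2$. Let $g$ be its rise. For $0\le j<\ell$, a *challenger at $j$* is a path from the node of $w$ at depth $j$ with the following properties, where heights are measured from that node:

- its first block differs from that of $w$;
- the rest of it consists of zero or more $h$-leaps, each ending at height at most $\rho_1g$;
- all its prefixes have height at most $g$.

The path $w$ *passes* if $g\le h/\rho_1$ and, for every $j<\ell$, there are at most $2^h$ challengers of each length below $h^2$ and none with length in $[h^2,h^2+h]$. By Lemma 1, generating the challengers in order of length decides this in $\lesssim2^h$ operations.

Put $h_{\rm top}=\lfloor\theta\nu\rfloor$ and $h^-=\lceil h/\kappa\rceil$. The next procedure is defined for $h^3\le\ell\le2h^3$.

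**⟨DECODE$(h,\ell)$⟩**

*Step 1. If $h>h_*$, divide the next $\ell+h^2$ blocks by a fixed rule into pieces with lengths between $(h^-)^3$ and $2(h^-)^3$. Call DECODE with parameter $h^-$ on each piece in turn, starting where the previous result ends, and go to Step 2 if a call fails. If the concatenated path has rise at most $h/\rho_1$, return its first $\ell$ blocks.*

*Step 2. Obtain a path $w$ from LIST$(h,\ell+h^2)$, and declare failure if LIST fails. If $h=h_{\rm top}$, return the first $\ell$ blocks of $w$.*

*Step 3. If $w$ passes the test, return its first $\ell$ blocks. Otherwise declare failure.*

The complete decoder calls DECODE$(h_{\rm top},h_{\rm top}^3)$ on consecutive windows until level $L$ is reached. It gives up if one of these calls fails, or if its total work exceeds a cap specified in the proof of Theorem 2.

Apart from the recursive calls, Step 1 needs only $O(\log h)$ operations. To see this, summarize a path by its height, greatest prefix height, greatest suffix height and rise. The summary of a concatenation is computed from those of its two parts in constant time. A path from LIST is stored with the summaries of all its prefixes. A path from Step 1 is stored as pointers to its pieces, of which there are at most $3\kappa^3$, together with their summaries. The summary of any prefix is then found by descending through $O(\log h)$ levels of recursion.

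## IV. Analysis of Error Probability and Complexity

Throughout this section, $\nu$ is sufficiently large and $h\le\nu$. The height of the correct path from depth $0$ to depth $t$ is denoted by $S_t$, and its cost on $(s,t]$ by $I(s,t]$. Inside an expectation, $I$ is the cost of one block of the correct path.

### A. Incorrect Paths

A *detour* from depth $j$ to depth $t$ is a path that starts at the correct state, differs from the correct path in its first block, and avoids the correct state at all depths strictly between $j$ and $t$. It is *closed* if it ends at the correct state.

**Lemma 2.** *There is a constant $K\ge1$ with the following property. For every word $\boldsymbol d$ of $\tau$ blocks, the expected number of detours from $j$ to $j+\tau$ whose label differs from the correct label by $\boldsymbol d$ is at most $K2^{\tau-Q\tau}$. For closed detours it is at most $K2^{\tau-Q\tau-\nu}$.*

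*Proof.* By linearity, take the correct path to be zero. Put $r=n-k$. Call a detour *elementary* if it is a detour for block size one. We first show that, over $u$ levels, the expected number of elementary detours with a given label is at most $2^{-ru}$, and at most $2^{-ru-\nu}$ for closed ones.

In the generator ensemble, the register is nonzero at each of the $u$ steps, so the label is uniform. There are at most $2^{ku}$ input sequences, and at most $2^{ku-\nu}$ for closed detours.

In the parity-check ensemble, the label determines the path. Each of the $u$ checks must involve a nonzero part of the label, since otherwise the first branch or an intermediate state would be zero. Distinct checks use distinct matrices, so they all hold with probability $2^{-ru}$. A closed detour has a nonzero last label, because a zero label leads to the zero state only from the zero state. Given a nonzero last label, the final state is uniform and independent of the $u$ checks. This gives the factor $2^{-\nu}$.

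A general detour consists of elementary detours separated by runs of zero branches, with a further run at each end. Each run has between $0$ and $b-1$ levels. All the elementary detours but the last are closed, and the last is closed if the whole detour is. Once the runs are fixed, the expected counts multiply, because the sections are independent. An end run contributes a factor of at most $b2^{Q}$, and an internal run with a given starting level contributes at most $b2^{Q-\nu}$. The total is therefore at most

$$(b2^Q)^2\,2^{-Q\tau}(1+b2^{Q-\nu})^{b\tau},$$

with an additional factor $2^{-\nu}$ for closed detours. For large $\nu$, we have $(1+b2^{Q-\nu})^b\le2$. ∎

Let $U_{j,t}$ and $V_{j,t}$ be the sums of $2^{-S(w)}$ over all detours and all closed detours from $j$ to $t$, respectively. Put $\tau=t-j$. Then

$$\mathsf E_cU_{j,t}\le K2^{-\tau},\qquad\mathsf E_cV_{j,t}\le K2^{-\tau-\nu},\qquad U_{j,t}\le4^{N\tau}.\tag{4}$$

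The first two bounds follow from Lemma 2 and (3). The third holds because there are at most $2^{N\tau}$ paths, each of height at least $-N\tau$.

Fix $\rho_2\in(0,\rho)$. Since $c_b=O(\log N)$, we may take $b$ so large that

$$N\big(E_0(\rho_2)-\rho_2R\big)\ge c_b.\tag{5}$$

Then (2) gives $\mathsf E\,2^{\rho_2(I-Q)}\le1$. Summing over subsegments, the rise $g_*$ of the correct path over $T$ blocks satisfies

$$\mathsf E\,2^{\rho_2g_*}\le(T+1)^2.\tag{6}$$

Call a detour *competitive* if its metric is at most that of the correct segment. Given the noise, a competitive detour from $j$ to $t$ exists with probability at most $(K2^{\tau-Q\tau}G)^{\rho_2}$, where $G$ is as in (2). For closed detours there is a further factor $2^{-\rho_2\nu}$. By (2) and (5),

$$\begin{aligned}\Pr(\text{a competitive detour from }j\text{ to }t\text{ exists})&\le K2^{-\tau},\\ \Pr(\text{a closed one exists})&\le K2^{-\tau-\rho_2\nu}.\end{aligned}\tag{7}$$

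### B. Survival of the Correct Path

For $\alpha>0$, put $\delta=2\max\{\alpha-1,0\}$. Call $\alpha$ *attainable* if there are numbers $0<\mu<\lambda\le\beta$ such that

$$E_0(\beta)>\beta(R+\delta),\qquad\lambda-E_0(\lambda)<\mu(1-R-\delta),\qquad\beta+\lambda-\mu>\alpha.\tag{8}$$

Every $\alpha\le1$ with $\alpha<\rho^+$ is attainable. To see this, let $\lambda$ maximize $E_0(\lambda)-\lambda R$, take $\beta$ slightly below $\rho$, and take $\mu$ slightly above

$$\frac{\lambda-E_0(\lambda)}{1-R}=\lambda-\frac{E_r(R)}{1-R}.$$

If $\rho^+>1$, then $\alpha=1$ is attainable. Since the inequalities in (8) are strict, so is some $\alpha>1$.

Fix an attainable $\alpha$. By (2) and (8), for all large $b$,

$$\mathsf E\,2^{\beta(I-Q+\delta N)}\le1,\qquad\mathsf E\,2^{\lambda I-\mu(Q-\delta N)}\le1.\tag{9}$$

Define

$$S'_t=S_t+\delta Nt,\qquad Y_t=S'_t-\min_{0\le j\le t}S'_j.$$

Let $B_D$ be the least integer $x$ for which there are depths $0=t_0<\dots<t_{q-1}<D\le t_q$ such that

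$$Y_{t_i}\le x\quad\text{and}\quad I(t_{i-1},t_i]\le x\qquad(1\le i\le q).\tag{10}$$

This quantity depends only on the noise. The next lemma is the source of the gain over sequential decoding.

**Lemma 3.** $\mathsf E\,2^{\alpha B_D}\le cD^2$.

*Proof.* Let $x\ge2I_{\max}$ be an integer, and suppose that $B_D>x$. Then a greedy construction of (10) gets stuck. That is, there is a depth $s<D$ such that every $u>s$ with $I(s,u]\le x$ has $Y_u>x$.

Let $t$ be the last depth with $I(s,t]\le x$, and put $s'=s+1$. Then $s'\le t\le s+x$. Since $Y_u>0$ throughout $[s',t]$, the minimum defining $Y_u$ is attained there at a common depth $j\le s$. Hence

$$S'_{s'}-S'_j>x,\qquad S'_t-S'_j>x,\qquad I(s',t]>x-2I_{\max}.$$

For fixed $(j,s,t)$, the indicator of these three inequalities is at most

$$2^{(\beta-\mu)(S'_{s'}-S'_j-x)}\;2^{\mu(S'_t-S'_j-x)}\;2^{(\lambda-\mu)(I(s',t]-x+2I_{\max})}.$$

Each block of $(j,s']$ contributes a factor $2^{\beta(I-Q+\delta N)}$ to this product. Each block of $(s',t]$ contributes $2^{\lambda I-\mu(Q-\delta N)}$. The blocks are independent, so by (9) the expectation is at most $c2^{-(\beta+\lambda-\mu)x}$. There are at most $D^2x$ triples, and therefore

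$$\Pr(B_D>x)\le cD^2x\,2^{-(\beta+\lambda-\mu)x}.$$

The lemma follows from the last inequality in (8). ∎

**Lemma 4.** *Fix $\eta\in(0,1)$, and start LIST$(h,\ell)$ from the correct node, with $\ell\le3h^3$. There is an event $\mathcal B$, determined by the code and the noise, such that*

$$\Pr(\mathcal B)\lesssim2^{-\alpha(1-\eta)h}+2^{-\rho_2(\nu+\eta h)}.\tag{11}$$

*Outside $\mathcal B$, and however ties are broken, LIST does not fail, and it returns an incorrect path only if a competitive closed detour exists within its first $D$ blocks. With the tie rule of Step 4, an incorrect return outside $\mathcal B$ implies that the ML decoder also errs.*

*Proof.* Put $T=D+h$, and define

$$\Sigma=1+\sum_{0\le j<t\le T}2^{-\delta N(t-j)}U_{j,t},\qquad\Pi=\sum_{\mathcal J}\ \prod_{(j,t]\in\mathcal J}2^{S_t-S_j}V_{j,t}.$$

Here $\mathcal J$ runs over all families of disjoint intervals in $(0,T]$, including the empty family.

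Split a path of length $t\le T$ at its last visit to the correct state. The first part consists of correct blocks and closed detours, and the second part is empty or a detour. Consequently, the number of paths of length $t$ with height at most $S_t$ is at most

$$\sum_w2^{S_t-S(w)}\le\Pi\Big(1+\sum_{j<t}2^{S_t-S_j}U_{j,t}\Big)\le\Pi\,\Sigma\,2^{Y_t}.\tag{12}$$

Suppose that $\Pi\Sigma2^{B_D}\le2^h$. Then $B_D\le h$, so the segments in (10) are $h$-leaps and $t_q\le T$. By (12) and induction on $i$, the correct prefix belongs to every $\mathcal L_{t_i}$. It is therefore kept in Step 3.

We next bound the probability that this supposition fails. If $\alpha>1$, then (4) gives

$$\mathsf E_c\big(2^{-\delta N\tau}U_{j,t}\big)^\alpha\le2^{-\alpha\delta N\tau}\,4^{(\alpha-1)N\tau}K\le K.$$

Thus $\mathsf E_c\Sigma^\alpha\lesssim1$ by Minkowski's inequality. For $\alpha\le1$, the same conclusion follows from Jensen's inequality. Since $B_D$ depends only on the noise, Lemma 3 yields

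$$\mathsf E\,(\Sigma2^{B_D})^\alpha\lesssim1.\tag{13}$$

By (4), Jensen's inequality and $\mathsf E\,2^{\rho_2(I-Q)}\le1$, we have $\mathsf E(2^{S_t-S_j}V_{j,t})^{\rho_2}\le K2^{-\rho_2\nu}$. These variables are independent for disjoint intervals, and $x\mapsto x^{\rho_2}$ is subadditive. Since $T=O(\nu^3)$,

$$\mathsf E\,(\Pi-1)^{\rho_2}\le(1+K2^{-\rho_2\nu})^{T^2}-1\lesssim2^{-\rho_2\nu}.\tag{14}$$

Let $\mathcal B$ be the union of the following three events:

- $\Sigma2^{B_D}>2^{(1-\eta)h-1}$;
- $\Pi-1>2^{\eta h}$;
- there is a competitive detour of length at least $h^2$ within the first $D$ blocks.

Markov's inequality, (13), (14) and (7) give (11).

Outside $\mathcal B$ we have $\Pi\Sigma2^{B_D}\le2^h$, so the correct path lies in the subtrellis of Step 4. Suppose that the winner leaves it at a depth below $\ell$. Replacing the winner's first detour by the correct segment gives another path of the subtrellis, so this detour is competitive. It must be closed, since otherwise it would be longer than $h^2$.

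Finally, this detour is legal. Inserting it into the transmitted path therefore gives a code path. Step 4 and the ML decoder use the same metric and tie rule, so the ML decoder prefers that path to the transmitted one. ∎

**Theorem 1.** *Consider either ensemble on a binary-input output-symmetric memoryless channel with $R_0<R<C<1$. Let*

$$\frac{\rho}{\min\{1,\rho^+\}}<\theta<1.$$

*There are $\epsilon>0$ and a decoder such that, for all large $\nu$ and all $L$, the decoder always uses at most $L2^{\theta\nu}$ operations, and its ensemble-average block error probability is at most $P_{\rm ML}+L2^{-(\rho+\epsilon)\nu}$.*

*Proof.* Choose $\theta'<\theta$, an attainable $\alpha$, and $\eta\in(0,1)$ such that $\alpha(1-\eta)\theta'>\rho$. Next choose $\rho_2<\rho$ with $\rho_2(1+\eta\theta')>\rho$, and then choose $b$ to satisfy (5) and (9).

Decide the blocks one after another with LIST$(\lceil\theta'\nu\rceil,1)$. The operation count is at most $L\nu^{O(1)}2^{\theta'\nu}$. The first call that fails or errs starts from the correct node. Hence, if the ML decoder is correct, an error requires $\mathcal B$ to occur at one of at most $L$ depths. Both exponents in (11) exceed $\rho\nu$ by a positive multiple of $\nu$. ∎

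### C. Bounded Average Complexity

Assume now that $\rho^+>1$. Choose the constants in the following order.

1. Choose an attainable $\alpha>1$ and $\eta\in(0,1)$ with $a\triangleq\alpha(1-\eta)>1$. Then choose $\theta\in(\rho/a,\rho)$.
2. Choose $\theta<\rho_1<\rho_2<\rho$, with $\rho_1$ so close to $\rho$ that
$$\rho_1(1+\eta\theta)>\rho,\qquad\omega\triangleq1-\frac{(1-\rho_1)\theta}{\rho_1}>\rho.\tag{15}$$
This is possible because both inequalities hold at $\rho_1=\rho$.
3. Choose $b$ to satisfy (5) and (9).
4. Put $\gamma=\min\{a,\ \rho_2/\rho_1,\ 1+1/(2N)\}$, and choose $\kappa\in(1,\gamma)$.
5. Choose $h_*\ge2N$ so that $h^-\le h/\sqrt\kappa$ for all $h>h_*$.

The values of $h$ in the recursion then decrease geometrically, and all of them are at least $N$.

In the next two lemmas, an event such as "the call returns an incorrect path" means that this happens for *some* way of breaking ties in LIST. By linearity, such an event depends only on the sections and the noise in the blocks that the call can examine.

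**Lemma 5.** *Start DECODE$(h,\ell)$ from the correct node. The probability that it returns an incorrect path in Step 1 or Step 3 is*

$$\lesssim2^{h/\rho_1-h^2}+2^{-\omega\nu}.\tag{16}$$

*Proof.* In either step, the returned path is a prefix of a path $w$ of length $\ell+h^2$ and rise $g\le h/\rho_1$. Let $w$ first leave the correct path at depth $j<\ell$. Follow it until it meets the correct state again or has gone $h^2$ blocks. This gives a detour of height at most $g$ that either has length $h^2$ or is closed.

By (4), the first case has probability $\lesssim2^{h/\rho_1-h^2}$, and the second has probability $\lesssim2^{h/\rho_1-\nu}$. This proves (16) for

$$h\le h_1\triangleq\rho_1(1-\omega)\nu.$$

For a return in Step 3, the closed case admits a better bound. Fix $j$ and the integer $g$. Measure $B_{h^2}$ from depth $j$, and let $g_*$ be the rise of the correct path over the next $h^2+h$ blocks. If $B_{h^2}\le\rho_1g$ and $g_*\le g$, then (10) and $S_t\le Y_t$ show that the correct path supplies a challenger with length in $[h^2,h^2+h]$. So $w$ can pass only if

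$$B_{h^2}>\rho_1g\quad\text{or}\quad g_*>g.$$

This event depends only on the noise. By Lemma 3 and (6), it has probability $\lesssim2^{-\rho_1g}$. Given the noise, (4) shows that a closed detour from $j$ of height at most $g$ exists with probability at most $K2^{g-\nu}$. Summing the product over $j$ and over $g\le h/\rho_1$ gives a bound

$$\lesssim2^{(1-\rho_1)h/\rho_1-\nu}\le2^{-\omega\nu}.$$

Thus (16) holds for returns in Step 3, for every $h$.

It remains to treat Step 1 for $h>h_1$. If it returns an incorrect path, then the first recursive call that did so started from the correct node. Continue downward in this way. We reach either an incorrect return in Step 3 with parameter above $h_1$, or an incorrect return by a call whose parameter is the first one not exceeding $h_1$. Only $O(1)$ calls are involved, and all of their parameters are of order $\nu$. The cases already proved bound the total probability by $\nu^{O(1)}2^{-\omega\nu}$, which is $\lesssim2^{-\omega\nu}$. ∎

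**Lemma 6.** *Let $h<h_{\rm top}$, and start DECODE$(h,\ell)$ from the correct node. The probability that it does not return the correct path is $\lesssim2^{-\gamma h}$.*

*Proof.* Let $g_*$ be the rise of the correct path over $\ell+h^2$ blocks. Consider the following events, where all detours lie within the first $\ell+2h^2+h$ blocks.

| | Event | Probability $\lesssim$ | By |
|---|---|---|---|
| (a) | $\mathcal B$ occurs for the call to LIST in Step 2 | $2^{-ah}+2^{-\rho_2\nu}$ | (11) |
| (b) | a competitive closed detour exists | $2^{-\rho_2\nu}$ | (7) |
| (c) | $g_*>h/\rho_1$ | $2^{-\rho_2h/\rho_1}$ | (6) |
| (d) | a closed detour has height at most $g_*$ | $2^{-\rho_2\nu}$ | (4), (6) |
| (e) | $2^{\rho_1g_*}U_{j,t}>2^h$ for some $j,t$ | $2^{-\gamma h}$ | (4), (6) |
| (f) | a detour of length at least $h^2$ has height at most $h$ | $2^{h-h^2}$ | (4) |

For (d), the conditional probability given the noise is $\lesssim\min\{1,2^{g_*-\nu}\}\le2^{\rho_2(g_*-\nu)}$. For (e), apply Markov's inequality to the $\gamma$th power, using $\gamma\rho_1\le\rho_2$ and

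$$\mathsf E_cU_{j,t}^\gamma\le K2^{-\tau}4^{(\gamma-1)N\tau}\le K.$$

We have $\omega\nu>\rho_2\nu\ge\gamma h$, because $h\le\theta\nu<\rho_1\nu$. Hence every bound in the table, and also (16), is $\lesssim2^{-\gamma h}$.

Suppose that none of (a)–(f) occurs, and that Step 1 does not return an incorrect path. If Step 2 is reached, then $w$ is correct by (a), (b) and Lemma 4. Its rise is $g_*$, which is at most $h/\rho_1$ by (c).

By (d), no challenger meets the correct state again, so every challenger is a detour. There are at most $2^N\le2^h$ challengers of length one. The longer ones from $j$ to $t$ have height at most $\rho_1g_*\le h$. Their number is at most $2^{\rho_1g_*}U_{j,t}\le2^h$ by (e), and none has length in $[h^2,h^2+h]$ by (f). Thus $w$ passes. ∎

**Theorem 2.** *Consider either ensemble on a binary-input output-symmetric memoryless channel with $R_0<R<C<1$. Suppose that*

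$$\rho+\frac{E_r(R)}{1-R}>1.$$

*There are constants $A$ and $\epsilon>0$, depending only on the channel, $n$ and $k$, with the following property. For all large $\nu$ and all $L$, the decoder of Section III-C satisfies*

$$\mathsf E[\text{number of operations}]\le A(L+\nu^3),\qquad P_e\le P_{\rm ML}+L2^{-(\rho+\epsilon)\nu}.$$

*Here $P_e$ is its block error probability, and both quantities are averaged over the code, the message, the channel and the decoder's random choices.*

*Proof.* Charge each call $c\log h$ for its work in Step 1. If it enters Step 2, also charge it the worst-case cost of Steps 2 and 3, which is $\lesssim2^h$. Up to a constant per block, for ranking the patterns and extending the trellis, the charges bound the number of operations.

*One window.* A call with parameter $h$ passes a total length of at most $(1+1/h)\ell$ to its recursive calls. The product of the factors $1+1/h$ over the recursion is bounded, so the recursion below one call contains $\lesssim1$ calls. Hence the total charge of a call, started from any node, is at most a number $M(h)\lesssim2^h$.

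Let $X$ be the largest total charge, over all ways of breaking ties, of a call started from the correct node. Let $F(h)$ be the supremum of $\mathsf E X/\ell$ over the permitted lengths and starting depths.

Suppose that every piece, started from the correct node, is decoded correctly, and that the correct path has rise at most $h/\rho_1$. Then the call ends in Step 1. By Lemma 6 and (6), the opposite event has probability $\lesssim2^{-\gamma h/\kappa}$. On that event we bound $X$ by $M(h)$. Therefore

$$F(h)\le\Big(1+\frac1h\Big)F(h^-)+\frac{c\log h}{h^3}+ch^c\,2^{-(\gamma/\kappa-1)h}.$$

Since $\gamma>\kappa$, the last two terms have a bounded sum over the recursion. Also, $F$ is bounded for $h\le h_*$. Hence $F(h_{\rm top})\le A_0$ for a constant $A_0$.

*The cap.* Write $h=h_{\rm top}$ and $M=M(h)$, and let $J=\lceil L/(bh^3)\rceil$ be the number of windows. The decoder gives up once its accumulated charge exceeds

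$$\Lambda=2A_0Jh^3+2\nu M.$$

Let $X_1,\dots,X_J$ be the variables $X$ of these windows. A call looks only $O(h^2)$ blocks beyond its window. Thus the $X_i$ with odd index are independent, and so are those with even index.

For independent variables $Z_i\in[0,1]$, we have $\mathsf E\,2^{\sum Z_i}\le\prod(1+\mathsf EZ_i)\le4^{\sum\mathsf EZ_i}$. It follows that $\sum Z_i>2\sum\mathsf EZ_i+\nu$ has probability at most $2^{-\nu}$. Applying this to $X_i/M$ for each parity gives

$$\Pr\Big(\sum_iX_i>\Lambda\Big)\le2^{1-\nu}.$$

*Error probability.* Suppose that the ML decoder is correct and that $\sum X_i\le\Lambda$. The first window that is not decoded correctly starts from the correct node. In that window, either Step 1 returns an incorrect path or, by Lemma 4, $\mathcal B$ occurs. Lemmas 4 and 5 give

$$P_e\le P_{\rm ML}+2^{1-\nu}+J\nu^{O(1)}\Big(2^{-\omega\nu}+2^{-a\theta\nu}+2^{-\rho_2(1+\eta\theta)\nu}\Big).$$

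By (15) and the choice of $\theta$, each of $1$, $\omega$, $a\theta$ and $\rho_2(1+\eta\theta)$ exceeds $\rho$. This proves the error bound.

*Average work.* Let $\mathcal E$ be the event that some window, started from the correct node, returns an incorrect path. By Lemma 4, Lemma 5 and (7),

$$\Pr(\mathcal E)\le J\nu^{O(1)}2^{-\rho_2\nu}.$$

Outside $\mathcal E$, every window that is executed starts from the correct node, so the total charge is at most $\sum X_i$. On $\mathcal E$, it is at most $\Lambda+M$. The expected charge is therefore at most

$$3A_0Jh^3+(2\nu+1)M\Pr(\mathcal E)\le3A_0Jh^3+J\nu^{O(1)}2^{(\theta-\rho_2)\nu}.$$

Since $\theta<\rho_2$, this is $O(Jh^3)=O(L+\nu^3)$. ∎

For each individual code, the excess error probability over ML decoding is nonnegative. By Markov's inequality, for every $x>2$, all but a fraction $2/x$ of the codes satisfy the bounds on both the work and the excess error to within a factor $x$.

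## V. Numerical and High-Rate Results for Binary Symmetric Channels

For the binary symmetric channel with crossover probability $p$,

$$E_0(\lambda)=\lambda-(1+\lambda)\log\big[p^{1/(1+\lambda)}+(1-p)^{1/(1+\lambda)}\big].\tag{17}$$

The table compares the crossover probability at which $R=R_0$ with a larger one covered by Theorem 2. The entries are evaluations of (1) and (17), not simulation results.

| $R$ | $p$ at the cutoff rate | A value of $p$ covered by Theorem 2 | $\rho$ | $\rho^+$ |
|---|---|---|---|---|
| 1/2 | 0.0449 | 0.048 | 0.92 | 1.01 |
| 7/8 | 0.00205 | 0.0030 | 0.83 | 1.01 |
| 15/16 | 0.00049 | 0.00085 | 0.81 | 1.02 |

The gain is modest at rate one-half. At high rates it changes the order of magnitude of the tolerable noise, as part 1 of the next theorem shows. Part 2 shows what a further change would entail.

**Theorem 3.** *Let $k=n-1$, and consider the binary symmetric channel with $p=n^{-\zeta}$, where $\zeta>1$.*

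1. *If $3/2<\zeta<2$, then $R_0<R<C$ and $\rho^+>1$ for all large $n$. Thus Theorem 2 applies.*
2. *Fix $n\ge2$ and $\xi>0$. Suppose that the parity-check ensemble with $L=\nu^3$ has a decoder with average running time $\nu^{O(1)}$ and average block error probability at most $2^{-\xi\nu}$, for all large $\nu$. For large $w$, put $d=\lceil(\zeta+3)w\log n/\xi\rceil$. Then a randomized algorithm, given a uniform $d\times nw$ binary matrix and the syndrome of a uniform vector of weight $w$, finds a vector of weight $w$ with that syndrome with probability at least $1/2$, in time*
$$w^{O(1)}\binom{nw}{w}^{\zeta-1+4/\log n}.$$

*Proof.* For part 1, fix $\lambda>0$ and put $s=1/(1+\lambda)$. By (17),

$$n\big(E_0(\lambda)-\lambda R\big)=\lambda-n(1+\lambda)\log\big[p^s+(1-p)^s\big].$$

The bracket lies between $1+p^s-p$ and $1+p^s$, and $np^s=n^{1-\zeta/(1+\lambda)}$. So the expression tends to $\lambda$ if $\lambda<\zeta-1$, and to $-\infty$ if $\lambda>\zeta-1$. It follows that $R_0<R<C$ for large $n$, that $\rho\to\zeta-1$, and that $\liminf nE_r(R)\ge\zeta-1$. Since $1-R=1/n$, we obtain $\liminf\rho^+\ge2(\zeta-1)>1$.

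For part 2, take $\nu=d+w-2$. Levels $1,\dots,w$ all take part in the $d$ checks numbered $w,\dots,\nu+1$. They take part in only $2w-2$ other checks. Place the given matrix in these $d$ checks and $w$ levels, and draw the remaining entries of the code at random. Regard the unknown vector as the noise on the first $w$ levels, and draw the channel noise on the other levels.

Now try all $2^{2w-2}$ possible contributions of the unknown vector to the other checks. Each guess determines a complete syndrome. If there is a word with this syndrome, choose one uniformly and run the decoder on it. Then test whether the first $nw$ bits of the resulting error pattern solve the problem.

For the right guess, the code, the codeword and the noise have exactly their usual joint distribution, conditioned on the event that the first $w$ levels contain $w$ errors. This event has probability

$$\binom{nw}{w}p^w(1-p)^{nw-w}\ge\big(4n^{\zeta-1}\big)^{-w}.$$

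The conditional error probability is therefore at most $2^{-\xi\nu}(4n^{\zeta-1})^w\le(4/n^4)^w\le1/4$. The conditional mean running time is at most $w^{O(1)}(4n^{\zeta-1})^w$.

Stop each run after four times this bound. By Markov's inequality, the run for the right guess succeeds with probability at least $1/2$. The total time is $w^{O(1)}16^wn^{(\zeta-1)w}$, and the stated bound follows from $n^w\le\binom{nw}{w}$. ∎

Sorting and matching solves the problem in part 2 in time about $\binom{nw}{w}^{1/2}$. We know of no algorithm whose exponent stays bounded below $1/2$ as $n\to\infty$ with $\xi$ fixed. Decoders as in part 2, for a fixed $\zeta<3/2$, a fixed $\xi$ and all large $n$, would provide one. This is a reduction and not an unconditional lower bound.

## VI. Concluding Remarks and Future Work

We have shown that, on symmetric binary-input memoryless channels, random time-varying convolutional codes can be decoded on an interval of rates above the cutoff rate with bounded average work per level and negligible loss relative to ML decoding. In (1), the term $\rho$ measures how unlikely it is that the number of competing paths becomes large. The additional term $E_r(R)/(1-R)$ measures how unlikely it is that this number stays large for longer than one leap.

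The results are asymptotic, and their constants are large. In particular, the block size $b$ is chosen for the proof and not for implementation. The interval of rates does not reach capacity, and (1) is not claimed to be optimal at any fixed rate. Stronger information-set techniques inside a leap may enlarge the interval. Extending the analysis to time-invariant codes, and combining leaps with the early elimination of [1] in a practical decoder, are left for future work.

## References

[1] S.-L. Shieh, P.-N. Chen and Y. S. Han, "Analysis of the sufficient path elimination window for the maximum-likelihood sequential-search decoding algorithm for binary convolutional codes," arXiv:cs/0701080, 2007.

[2] A. J. Viterbi, "Error bounds for convolutional codes and an asymptotically optimum decoding algorithm," *IEEE Trans. Inform. Theory*, vol. 13, 1967.

[3] J. M. Wozencraft, "Sequential decoding for reliable communication," Research Laboratory of Electronics, MIT, Tech. Rep., 1957.

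[4] I. M. Jacobs and E. R. Berlekamp, "A lower bound to the distribution of computation for sequential decoding," *IEEE Trans. Inform. Theory*, vol. 13, 1967.

[5] E. Arıkan, "An upper bound on the cutoff rate of sequential decoding," *IEEE Trans. Inform. Theory*, vol. 34, 1988.

[6] Y. S. Han, P.-N. Chen and H.-B. Wu, "A maximum-likelihood soft-decision sequential decoding algorithm for binary convolutional codes," *IEEE Trans. Commun.*, vol. 50, 2002.

[7] G. D. Forney, Jr., "Convolutional codes II: Maximum-likelihood decoding," *Information and Control*, vol. 25, 1974.

[8] K. Sh. Zigangirov and V. D. Kolesnik, "List decoding of trellis codes," *Problems of Control and Information Theory*, 1980.

[9] M. S. Pinsker, "On the complexity of decoding," *Problemy Peredachi Informatsii*, vol. 1, 1965.

[10] J. L. Massey, "Capacity, cutoff rate, and coding for a direct-detection optical channel," *IEEE Trans. Commun.*, vol. 29, 1981.

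[11] E. Arıkan, "On the origin of polar coding," arXiv:1511.04838, 2015.

[12] A. Khina, W. Halbawi and B. Hassibi, "(Almost) practical tree codes," arXiv:1606.02463, 2016.

[13] S. Kallel and K. Li, "Bidirectional sequential decoding," *IEEE Trans. Inform. Theory*, vol. 43, 1997.

[14] N. Gassner, J. Lieb, A. Mazumder and M. Schaller, "Information-set decoding for convolutional codes," arXiv:2408.07621, 2024.

[15] S. Silas, "List decoding binary LDPC codes up to capacity in subexponential time," arXiv:2612.45669.

[16] E. Horowitz and S. Sahni, "Computing partitions with applications to the knapsack problem," *J. ACM*, vol. 21, 1974.

[17] J. Stern, "A method for finding codewords of small weight," in *Coding Theory and Applications*, Lecture Notes in Computer Science, vol. 388, 1989.

[18] I. Dumer, "Sort-and-match algorithm for soft-decision decoding," *IEEE Trans. Inform. Theory*, vol. 45, 1999.

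[19] E. Arıkan, "An inequality on guessing and its application to sequential decoding," *IEEE Trans. Inform. Theory*, vol. 42, 1996.

[20] R. G. Gallager, "A simple derivation of the coding theorem and some applications," *IEEE Trans. Inform. Theory*, vol. 11, 1965.
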